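\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\spnewtheorem{thm}[lemma]{Theorem}{\bfseries}{\rmfamily}
\spnewtheorem{prop}[lemma]{Prop}{\bfseries}{\rmfamily}
\spnewtheorem{cor}[lemma]{Corollary}{\bfseries}{\rmfamily}
\spnewtheorem{conv}[lemma]{Convention}{\bfseries}{\rmfamily}
\spnewtheorem{ass}[lemma]{Assumption}{\bfseries}{\rmfamily}

\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\idm}{\mathsf{id}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\assoc}{\mathsf{assoc}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\enum}{\mathsf{enum}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\abs}{\mathsf{abs}}
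\newcommand{\asSort}{\mathsf{asSort}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\xs}{\mathit{xs}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{One Ternary Logical Relation Characterizes Simply Typed $\lambda$-Definability over an Infinite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The interpretation of a term with bindings is invariant under every logical
relation. We prove a converse that needs only two fixed relations. Every
infinite set $D$ has a surjection and a permutation such that, at all simple
types, an element of the full type hierarchy over $D$ is $\lambda$-definable if
and only if it is invariant under these two maps. For $D=\mathbb{N}$, both maps
are computable. They combine into a single ternary relation, and we show that no
single binary relation suffices. With one permutation per sort, the
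characterization extends to many-sorted, infinitely branching, well-founded
syntax, provided there are at most $|D|$ sorts and all arities and contexts are
smaller than every measurable cardinal above $|D|$. The latter bound is exact.
Under these restrictions, we obtain a converse to Gheri and Popescu's semantic
interpretation theorem.
\end{abstract}

\section{Introduction}

A term with bindings can be interpreted in any semantic domain, and it is
interpreted in the same way in all of them. Does this uniformity single out the
terms among all operations on semantic domains? Users of higher-order abstract
syntax (HOAS) know the question as the problem of exotic terms. In the typed
$\lambda$-calculus, it is the definability problem. Gheri and Popescu \cite{GP}
construct the interpretation for a very general notion of syntax, which is
many-sorted and possibly infinitely branching. This paper is about the way back,
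from operations to terms.

The standard measure of uniformity is invariance under logical relations
\cite{Plotkin,Reynolds}. For the full type hierarchy over an infinite set,
Plotkin \cite{Plotkin} proved that invariance under \emph{all} logical relations
implies definability at types of rank at most two. To reach the higher types,
which include those of operations on domains with binders, he passed to Kripke
relations. These are also the basis of later characterizations
\cite{JungTiuryn,Atkey}.

We show that \emph{two} ordinary relations, fixed in advance, are enough for all
types at once. Let $D$ be any infinite set. Working in ZFC, we prove the
following.
\begin{itemize}
\item There are a surjection $\fst:D\ra D$ and a permutation $\theta:D\ra D$ such
that the $\lambda$-definable elements of the full simple type hierarchy over $D$
are exactly those invariant under $\fst$ and $\theta$. Equivalently, they are
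those invariant under the single ternary relation
$\{(d,\,\fst\,d,\,\theta(\fst\,d))\mid d\in D\}$. For $D=\mathbb{N}$, the two
maps are computable (Corollary~\ref{cor-simple}).
\item No single binary relation has this property (Theorem~\ref{th-binary}). So
neither the number two nor the arity three can be lowered.
\item With one permutation per sort, the characterization holds for infinitely
branching well-founded terms over at most $|D|$ sorts, as long as arities and
contexts stay below every measurable cardinal above $|D|$
(Theorem~\ref{th-main}). At such a cardinal it fails, even if all logical
relations of finite arity are allowed (Theorem~\ref{th-meas}).
\end{itemize}
Thus, in this setting, parametricity has a finite basis: two of its instances
imply all the others.

We begin with an informal account of the choices behind the proof
(Section~\ref{sec-design}). We then define general terms and their interpretation
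(Section~\ref{sec-terms}), construct the two maps (Section~\ref{sec-maps}), and
turn invariant elements into terms (Section~\ref{sec-extract}).
Section~\ref{sec-end} assembles the results, proves their optimality, and
specializes them to binding signatures. Section~\ref{sec-rel} discusses related
work and the origins of the techniques.

\section{Design Decisions}\label{sec-design}

We motivate the constructions on the syntax of the untyped $\lambda$-calculus.
No proof depends on this section. A semantic domain with carrier $D$ consists of
functions $\mathsf{app}:D\times D\ra D$ and $\mathsf{lam}:(D\ra D)\ra D$. Each
closed term gives an operation $F$ that sends $(\mathsf{app},\mathsf{lam})$ to an
element of $D$. We are handed an invariant $F$ and must recover a term.

\subsection{Permutations Are Not Enough}

The function ``if $d=d'$ then $e$ else $e'$'' commutes with all permutations of
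$D$. Placed under $\mathsf{lam}$, it yields exotic operations that compare bound
variables. To exclude these, we use a map that identifies elements. We fix a
bijection between $D\times D$ and $D$ and take the first projection, $\fst$.

\subsection{Binding as Infinite Branching}

The argument of $\mathsf{lam}$ is indexed by the carrier itself, which makes
domains hard to combine. We therefore fix a large set of \emph{names} and read a
binder as a first-order constructor with one child per name. Semantic domains are
replaced by algebras for these constructors. So infinite branching enters the
proof even when the syntax of interest is finitary.

\subsection{Observing the Root}

Given an algebra, we can add to its values a second component, which records the
outcome of a test on the last constructor application. Running $F$ in the
enlarged algebra answers the test. The answers to all tests form an ultrafilter.
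Below a measurable cardinal this ultrafilter is principal, and its generator is
the root of the desired term. We then repeat the construction on the children.

\subsection{A Fixed Supply of Maps}

There are very many tests, but they are all stored \emph{inside} the algebras.
The maps \emph{between} the algebras only have to compare and rearrange answers,
and ten maps are enough for that. Each descent to the children replaces a map $h$
by $h\times\idm$. Up to reassociating pairs, doing this twice is the same as
doing it once. So the supply stays finitely generated, and it can be packed into
$\fst$ and one permutation.

\section{General Terms and Their Interpretation}\label{sec-terms}

We use a notion of term (\ref{sub-types}) that covers both simply typed normal
forms and terms over a binding signature. We then recall logical relations
(\ref{sub-rel}) and introduce the cardinality condition (\ref{sub-small}).

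\begin{ass}\label{ass-D}
$D$ is an infinite set, of cardinality $\kappa$, and $B$ is a nonempty set of
\emph{sorts} with $|B|\le\kappa$. We identify $B$ with a subset of $D$.
\end{ass}

\subsection{Types and Terms}\label{sub-types}

Types and contexts are defined inductively. A \emph{context} $\Gamma$ is a family
of types indexed by a set, whose elements we call \emph{variables}. A
\emph{type} is a pair $\Gamma\Ra b$ with $b\in B$. So a type is a well-founded,
possibly infinitely branching tree. We write $b$ for $()\Ra b$, and
$\Gamma+\Delta$ for the disjoint union of contexts. Unfolding twice, every type
has the form
\begin{equation}\label{eq-type}
\tau \;=\; (\Delta_i\Ra b_i)_{i\in I}\Ra b .
\end{equation}

\begin{conv}
Whenever a type is called $\tau$, the symbols $I$, $\Delta_i$ and $b_i$ refer to
its decomposition (\ref{eq-type}).
\end{conv}

\emph{Terms} are generated inductively by one rule. If $x$ is a variable of
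$\Gamma$ whose type is (\ref{eq-type}), and $M_i$ is a term of type
$\Gamma+\Delta_i\Ra b_i$ for each $i\in I$, then $x(M_i)_{i\in I}$ is a term of
type $\Gamma\Ra b$. The variables of $\Delta_i$ are bound in $M_i$. Their names
are prescribed by the rule, so no alpha-quotient is needed.

The \emph{full hierarchy} over $D$ is given by
$D_\Gamma=\prod_{x:\tau\in\Gamma}D_\tau$ and $D_{\Gamma\Ra b}=(D_\Gamma\ra D)$,
the set of all functions. We identify $D_b$ with $D$. A term $M$ of type
$\Gamma\Ra b$ has an interpretation $\sem\,M\in D_{\Gamma\Ra b}$:
\[
\sem\,(x(M_i)_{i\in I})\;\rho \;=\;
\rho_x\big((\lambda d\in D_{\Delta_i}.\;\sem\,M_i\,(\rho+d))_{i\in I}\big).
\]
Elements of the form $\sem\,M$ are \emph{definable}.

Up to currying, the types that are finite trees are the simple types over $B$,
and their terms are the closed $\eta$-long $\beta$-normal forms. Every simply
typed term has such a normal form. So at these types ``definable'' means
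$\lambda$-definable in the usual sense.

\subsection{Logical Relations}\label{sub-rel}

A \emph{sorted relation} of finite arity $n\geq 1$ is a family
$R=(R_b\subseteq D^n)_{b\in B}$. It extends to contexts componentwise, and to
types by
\[
(F_1,\dots,F_n)\in R_{\Gamma\Ra b}\iff
\forall(a_1,\dots,a_n)\in R_\Gamma.\;(F_1\,a_1,\dots,F_n\,a_n)\in R_b .
\]
An element $F\in D_\tau$ is \emph{invariant} under $R$ if
$(F,\dots,F)\in R_\tau$.

A \emph{sorted map} $h=(h_b:D\ra D)_{b\in B}$ is regarded as the sorted binary
relation formed by its graphs. Operations on sorted maps, and properties of
them, are understood sort by sort. A single map $D\ra D$ stands for the constant
family. Sorted permutations $\gamma$ act on the hierarchy by
$(\gamma\cdot F)\,a=\gamma_b(F(\gamma^{-1}\cdot a))$ for $F\in D_{\Gamma\Ra b}$,
with the componentwise action on $D_\Gamma$.

\begin{prop}\label{prop-rel}
Let $h$ be a sorted map, $\gamma,\gamma'$ sorted permutations, and
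$F,F'\in D_\tau$.
\\(1) Definable elements are invariant under all sorted relations.
\\(2) $(F,F')\in\gamma_\tau$ iff $F'=\gamma\cdot F$.
\\(3) $(F,F')\in h_\tau$ iff
$(\gamma\cdot F,\,\gamma'\cdot F')\in(\gamma'\circ h\circ\gamma^{-1})_\tau$.
\\(4) If $h$ is surjective, then $h_\tau$ is a partial function from $D_\tau$
onto $D_\tau$.
\end{prop}

\begin{proof}
Point (1) is an induction on terms, and (2) and (3) are direct inductions on
types. Point (4) is Friedman's observation \cite{Friedman}. For
$\tau=\Gamma\Ra b$, the relation $h_\Gamma$ is a partial surjection by induction.
If $(F,F')\in h_\tau$, then $F'a'=h_b(F\,a)$ for any $a$ with
$(a,a')\in h_\Gamma$, so $F$ determines $F'$. Given $F'$, let $F\,a$ be an
$h_b$-preimage of $F'a'$ when $(a,a')\in h_\Gamma$, and arbitrary when there is
no such $a'$. Then $(F,F')\in h_\tau$. \qed
\end{proof}

\subsection{Small Types and Measurability}\label{sub-small}

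An ultrafilter is \emph{$\nu$-complete} if it is closed under intersections of
fewer than $\nu$ sets. Equivalently, it contains a block of every partition into
fewer than $\nu$ blocks. An uncountable cardinal $\mu$ is \emph{measurable} if it
carries a nonprincipal $\mu$-complete ultrafilter.

We call a set \emph{small} if its cardinality is below every measurable cardinal
greater than $\kappa$. If there is no such cardinal, all sets are small. A type
is \emph{small} if every context occurring in it has a small set of variables.
In particular, all simple types are small.

\begin{prop}\label{prop-small}
(1) Every $\kappa^+$-complete ultrafilter on a small set is principal.
\\(2) Small-indexed sums and products of small sets are small. If $\tau$ is a
small type, then $D_\tau$ and the set of types occurring in $\tau$ are small.
\end{prop}

\begin{proof}
(1) Let $U$ be a nonprincipal $\kappa^+$-complete ultrafilter on $X$, and let
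$\nu$ be the least size of a partition of $X$ with no block in $U$. Then
$\kappa<\nu\le|X|$. The image of $U$ on the set of blocks is nonprincipal, and it
is $\nu$-complete by minimality. So $\nu$ is measurable and $X$ is not small.

(2) Measurable cardinals are regular and strong limit \cite[Ch.~10]{Jech}. This
gives the first claim, and the second follows by induction on $\tau$. \qed
\end{proof}

\section{The Two Maps}\label{sec-maps}

We first list the maps that the proof will use (\ref{sub-basic}), and then
generate them from two (\ref{sub-gen}). They depend only on $D$ and $B$.

\subsection{Basic Maps}\label{sub-basic}

Fix a bijection $\pr{\_,\_}:D\times D\ra D$, with projections $\fst$ and $\snd$.
For maps $h$ and $k$, let $(h\times k)\pr{d,e}=\pr{h\,d,\,k\,e}$. Fix distinct
elements $0,1\in D$. For a statement $S$, let $[S]$ be $1$ if $S$ holds and $0$
otherwise. Finally, fix a relation $E\subseteq D\times D$ such that
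\begin{equation}\label{eq-rigid}
\text{the identity is the only map $D\ra D$ that fixes $0$ and preserves $E$.}
\end{equation}
For $D=\mathbb{N}$, the successor relation will do. In general, we use the
theorem of Vop\v{e}nka, Pultr and Hedrl\'{\i}n \cite{VPH}: every set carries a
binary relation whose only endomorphism is the identity.

The six \emph{probes} are the families $c=(c_b:D\times D\ra D)_{b\in B}$ for
which $c_b(d,e)$ is, respectively,
\[
d,\qquad b,\qquad 0,\qquad 1,\qquad [\fst\,e=\snd\,e],\qquad
[\fst\,e\mathrel{E}\snd\,e].
\]
Each probe $c$ gives a sorted map $\widehat c$:
\[
\widehat c_b\,\pr{d,\pr{e,e'}}=
\begin{cases}
\pr{d,\,c_b(d,e)} & \text{if } e=e',\\
\pr{d,\,e} & \text{otherwise.}
\end{cases}
\]
The ten \emph{basic maps} are $\fst$, $\snd$, $\idm\times\fst$,
$\idm\times\snd$ and the six maps $\widehat c$. Let $\HH$ be the least set of
sorted maps that contains $\idm$ and the basic maps and is closed under
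$h\mapsto h\times\idm$. Note that $\idm\times\idm=\idm$.

\subsection{Generating the Supply}\label{sub-gen}

Call a map $D\ra D$ \emph{wide} if every element has $\kappa$ preimages. All
basic maps are wide. For $\widehat c$, this is the purpose of the second case:
$\pr{d,\pr{e,e'}}$ is sent to $\pr{d,e}$ for every $e'\neq e$. If $h$ is wide,
then so is $h\times\idm$. Moreover, choosing a bijection between each fiber of a
wide map $h$ and $D$ gives a permutation $\gamma$ with $h=\fst\circ\gamma$.

Let $\gamma^1,\dots,\gamma^{20}$ be such sorted permutations for the twenty maps
$h$ and $h\times\idm$ with $h$ basic. Let $\flip\pr{d,e}=\pr{e,d}$ and
$\assoc\pr{\pr{d,e},e'}=\pr{d,\pr{e,e'}}$. We define the sorted permutation
\[
\theta\;=\;\flip\times(\assoc\times(\gamma^1\times(\gamma^2\times\cdots
(\gamma^{19}\times\gamma^{20})\cdots))).
\]

\begin{prop}\label{prop-gen}
An element invariant under $\fst$ and $\theta$ is invariant under every
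$h\in\HH$.
\end{prop}

\begin{proof}
Let $F\in D_\tau$ be the element, and $G$ the group of sorted permutations that
fix $F$. By Prop.~\ref{prop-rel}(2), $\theta\in G$.

Suppose $\gamma\times\gamma'\in G$, where $\gamma,\gamma'$ are sorted
permutations. We have $\gamma\circ\fst\circ(\gamma\times\gamma')^{-1}=\fst$.
Hence Prop.~\ref{prop-rel}(3) turns $(F,F)\in\fst_\tau$ into
$(F,\gamma\cdot F)\in\fst_\tau$. By Prop.~\ref{prop-rel}(4), $\gamma\cdot F=F$,
that is, $\gamma\in G$.

Applied to $\theta$, this gives $\flip\in G$. Since
$\gamma'\times\gamma=\flip\circ(\gamma\times\gamma')\circ\flip$, it follows that
$G$ contains both factors of any such product that it contains. So $\assoc$ and
all the $\gamma^j$ lie in $G$. By Prop.~\ref{prop-rel}(3), $F$ is invariant under
each $\fst\circ\gamma^j$, that is, under $h$ and $h\times\idm$ for every basic
$h$. Finally, for any sorted map $k$,
\[
(k\times\idm)\times\idm\;=\;\assoc^{-1}\circ(k\times\idm)\circ\assoc .
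\]
So Prop.~\ref{prop-rel}(3) and induction give the remaining members of $\HH$.
\qed
\end{proof}

The two maps fit into one sorted ternary relation:
\[
T_b\;=\;\{(d,\;\fst\,d,\;\theta_b(\fst\,d))\mid d\in D\}.
\]

\begin{prop}\label{prop-tern}
An element is invariant under $T$ iff it is invariant under $\fst$ and $\theta$.
\end{prop}

\begin{proof}
We show by induction that
$T_\tau=\{(F,F',\theta\cdot F')\mid (F,F')\in\fst_\tau\}$. Let
$\tau=\Gamma\Ra b$. By the induction hypothesis, $(F,F',F'')\in T_\tau$ says that
\[
F'a'=\fst\,(F\,a)\quad\text{and}\quad F''(\theta\cdot a')=\theta_b(F'a')
\qquad\text{for all }(a,a')\in\fst_\Gamma .
\]
The first condition means $(F,F')\in\fst_\tau$. Every $a'$ occurs in such a pair,
by Prop.~\ref{prop-rel}(4), so the second means $F''=\theta\cdot F'$. \qed
\end{proof}

\section{From Invariant Elements to Terms}\label{sec-extract}

We replace binding by branching (\ref{sub-alg}) and view an invariant element as
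an operation on algebras (\ref{sub-cand}). We show that such an operation has a
root (\ref{sub-root}) and children (\ref{sub-children}), and that its unfolding
is well-founded (\ref{sub-wf}).

Throughout the section, $\sigma$ is a fixed small type and $\TT$ is the set of
types occurring in it. By Prop.~\ref{prop-small}(2), we can fix a small infinite
set $\Omega$ of \emph{names} that is at least as large as every $D_\tau$ with
$\tau\in\TT$ and as every context occurring in $\sigma$. From here to the end of
the section, all contexts have their types in $\TT$ and have at most $|\Omega|$
variables. Such contexts are closed under $+$.

\subsection{Nodes and Algebras}\label{sub-alg}

A \emph{naming} of a context is a function from its variables to $\Omega$. A
\emph{position} of $\tau\in\TT$ is a pair $(i,w)$, where $i\in I$ and $w$ is a
naming of $\Delta_i$. A \emph{node} is a triple $z=(\tau,n,g)$, where
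$\tau\in\TT$, $n\in\Omega$, and $g$ maps the positions of $\tau$ to $D$. Its
\emph{head} is $(\tau,n)$, and its \emph{sort} $\st\,z$ is the result sort of
$\tau$. The set $N$ of nodes is small. An \emph{algebra} is any function
$\alpha:N\ra D$.

A \emph{renaming} is a family $s=(s_\tau:\Omega\ra\Omega)_{\tau\in\TT}$ of
surjections. It acts on namings by $(s\,v)\,x=s_\tau(v\,x)$ for $x:\tau$, and
this action is surjective. For a renaming $s$ and a sorted map $h$, we put
\[
(s,h)\cdot(\tau,n,g)=(\tau,\,s_\tau n,\,g')
\quad\text{if}\quad
g'(i,s\,w)=h_{b_i}(g(i,w))\text{ for all positions }(i,w).
\]
There is at most one such $g'$, so this is a partial function on nodes. It
preserves sorts. The pair $(s,h)$ is a \emph{morphism} $\alpha\ra\alpha'$ if
\[
\alpha'((s,h)\cdot z)=h_{\st\,z}(\alpha\,z)
\qquad\text{whenever $(s,h)\cdot z$ is defined.}
\]
When $s$ is the identity, we omit it. In that case $h\cdot z$ is always defined.

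An algebra $\alpha$ gives each name a value $\val^\alpha_\tau\,n\in D_\tau$, by
recursion on $\tau\in\TT$:
\[
(\val^\alpha_\tau\,n)\,(a_i)_{i\in I}\;=\;
\alpha\big(\tau,\;n,\;\lambda(i,w).\;a_i(\val^\alpha\,w)\big).
\]
Here $\val^\alpha$ is applied to a naming componentwise, at the type of each
variable.

\begin{prop}\label{prop-val}
(1) If $(s,h):\alpha\ra\alpha'$, then
$(\val^\alpha_\tau\,n,\;\val^{\alpha'}_\tau(s_\tau n))\in h_\tau$.
\\(2) There is an algebra $\alpha^*$ for which every
$\val^{\alpha^*}_\tau:\Omega\ra D_\tau$ is surjective.
\end{prop}

\begin{proof}
(1) We use induction on $\tau$. Let $a_i$ and $a'_i$ be $h$-related for all
$i\in I$. By the induction hypothesis, $\val^\alpha w$ and
$\val^{\alpha'}(s\,w)$ are $h$-related, so
$a'_i(\val^{\alpha'}(s\,w))=h_{b_i}(a_i(\val^\alpha w))$. Hence $(s,h)$ sends the
node in the definition of $(\val^\alpha_\tau n)\,a$ to the node in the definition
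of $(\val^{\alpha'}_\tau(s_\tau n))\,a'$. The morphism equation concludes.

(2) Choose surjections $\enum_\tau:\Omega\ra D_\tau$ with right inverses
$\code_\tau$, and put
\[
\alpha^*(\tau,n,g)=(\enum_\tau\,n)\,
\big((\lambda d\in D_{\Delta_i}.\;g(i,\code\,d))_{i\in I}\big).
\]
If $\val^{\alpha^*}=\enum$ at the types in the $\Delta_i$, then
$a_i(\val^{\alpha^*}(\code\,d))=a_i\,d$, and so
$\val^{\alpha^*}_\tau=\enum_\tau$. By induction, this holds for all $\tau$. \qed
\end{proof}

\subsection{Candidates}\label{sub-cand}

A \emph{candidate} of type $\Gamma\Ra b$ assigns an element $P(\alpha,v)\in D$ to
each algebra $\alpha$ and naming $v$ of $\Gamma$, in such a way that
\[
P(\alpha',s\,v)=h_b(P(\alpha,v))
\qquad\text{for all morphisms $(s,h):\alpha\ra\alpha'$ with $h\in\HH$.}
\]
For $F\in D_{\Gamma\Ra b}$, put $P_F(\alpha,v)=F(\val^\alpha v)$.
Prop.~\ref{prop-val}(1) immediately gives:

\begin{prop}\label{prop-cand}
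If $F$ is invariant under every $h\in\HH$, then $P_F$ is a candidate.
\end{prop}

In particular, each term $M$ gives a candidate $P_M=P_{\sem\,M}$. If
$M=x(M_i)_{i\in I}$ with $x:\tau$, then the definitions of $\sem$ and $\val$
yield
\begin{equation}\label{eq-term}
P_M(\alpha,v)=\alpha\big(\tau,\;v\,x,\;\lambda(i,w).\;P_{M_i}(\alpha,v+w)\big).
\end{equation}
Our aim is to show that every candidate satisfies an equation of this shape.

\subsection{The Root of a Candidate}\label{sub-root}

For an algebra $\alpha$ and a \emph{test} $\phi:N\ra D$, define the algebra
\[
(\alpha\otimes\phi)\,z\;=\;\pr{\alpha(\fst\cdot z),\;\phi(\fst\cdot z)}.
\]
Then $\fst$ is a morphism $\alpha\otimes\phi\ra\alpha$.

\begin{prop}\label{prop-root}
Let $P$ be a candidate of type $\Gamma\Ra b$. For all $\alpha$ and $v$ there is a
unique node $z$, written $\rt_P(\alpha,v)$, such that
\[
\snd\,(P(\alpha\otimes\phi,v))=\phi\,z\qquad\text{for all tests }\phi .
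\]
Moreover, $\st\,z=b$ and $P(\alpha,v)=\alpha\,z$.
\end{prop}

\begin{proof}
Tests separate nodes, which gives uniqueness. Put $p=P(\alpha,v)$ and
$u\,\phi=\snd\,(P(\alpha\otimes\phi,v))$. Since $\fst\in\HH$, we have
$P(\alpha\otimes\phi,v)=\pr{p,\,u\,\phi}$. Below, operations on $D$ are applied
to tests pointwise, and $\overline d$ is the constant test with value $d$.

\smallskip\noindent\emph{Step 1: $u$ commutes with pairing and with the probes.}
Each basic map $h$ other than $\fst$ and $\snd$ has, at each sort $b'$, the form
$h_{b'}\pr{d,e}=\pr{d,\,r_{b'}(d,e)}$. Since $\fst\circ h=\fst$, it is a morphism
$\alpha\otimes\phi\ra\alpha\otimes\phi'$, where
$\phi'\,t=r_{\st\,t}(\alpha\,t,\phi\,t)$. Hence $u\,\phi'=r_b(p,u\,\phi)$. We
apply this to $\idm\times\fst$ and $\idm\times\snd$ at the test
$\pr{\phi,\psi}$, and obtain
\begin{equation}\label{eq-pair}
u\,\pr{\phi,\psi}=\pr{u\,\phi,\,u\,\psi}.
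\end{equation}
We then apply it to $\widehat c$ at the test $\pr{\phi,\phi}$. Using
(\ref{eq-pair}), we obtain, for each probe $c$,
\begin{equation}\label{eq-probe}
u\,(\lambda t.\;c_{\st\,t}(\alpha\,t,\phi\,t))=c_b(p,\,u\,\phi).
\end{equation}
Written out for the six probes, again using (\ref{eq-pair}), this says:
\begin{gather*}
u\,\alpha=p,\qquad u\,\st=b,\qquad u\,\overline0=0,\qquad u\,\overline1=1,\\
u\,[\phi=\psi]=[u\,\phi=u\,\psi],\qquad
u\,[\phi\mathrel{E}\psi]=[u\,\phi\mathrel{E}u\,\psi].
\end{gather*}

\noindent\emph{Step 2: $u$ fixes all constants.}
The map $d\mapsto u\,\overline d$ fixes $0$. If $d\mathrel{E}e$, then
$[u\,\overline d\mathrel{E}u\,\overline e]=u\,\overline1=1$, so the map preserves
$E$. By (\ref{eq-rigid}), $u\,\overline d=d$ for all $d$.

\smallskip\noindent\emph{Step 3: $u$ is evaluation at a node.}
Let $\chi_A$ be the characteristic test of $A\subseteq N$, and let
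$U=\{A\mid u\,\chi_A=1\}$. The characteristic test of $\phi^{-1}(d)$ is
$[\phi=\overline d]$, which $u$ sends to $[u\,\phi=d]$. Hence
\begin{equation}\label{eq-ultra}
\phi^{-1}(d)\in U\iff u\,\phi=d .
\end{equation}
We have $N\in U$. Since $\chi_A=[\chi_A=\overline1]$, the value $u\,\chi_A$ is
always $0$ or $1$. So (\ref{eq-ultra}), for $\phi=\chi_A$ and $d=0$, shows that
$N\setminus A\in U$ iff $A\notin U$. For $\phi=\pr{\chi_A,\chi_{A'}}$ and
$d=\pr{1,1}$, it shows that $A\cap A'\in U$ iff $A\in U$ and $A'\in U$. Thus $U$
is an ultrafilter.

Every partition of $N$ into at most $\kappa$ blocks consists of the nonempty
fibers of a test, so $U$ is $\kappa^+$-complete by (\ref{eq-ultra}). By
Prop.~\ref{prop-small}(1), $U$ is generated by a node $z$. Then (\ref{eq-ultra})
gives $u\,\phi=\phi\,z$ for all $\phi$. In particular, $\alpha\,z=u\,\alpha=p$
and $\st\,z=u\,\st=b$. \qed
\end{proof}

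Roots are preserved by morphisms. This is where we need $\HH$ to be closed under
$h\mapsto h\times\idm$.

\begin{prop}\label{prop-nat}
Let $P$ be a candidate and $m=(s,h):\alpha\ra\alpha'$ a morphism with $h\in\HH$.
Then $m\cdot\rt_P(\alpha,v)$ is defined and equals $\rt_P(\alpha',s\,v)$.
\end{prop}

\begin{proof}
Put $z'=\rt_P(\alpha',s\,v)$ and consider the tests
\[
\phi'\,t=[t=z'],\qquad \phi\,t=[\,m\cdot t\text{ is defined and equals }z'\,].
\]
Let $m^+=(s,\,h\times\idm)$, and suppose $m^+\cdot t$ is defined. Since
$\fst\circ(h\times\idm)=h\circ\fst$, the node $m\cdot(\fst\cdot t)$ is defined
and equals $\fst\cdot(m^+\cdot t)$. Therefore
\begin{align*}
(\alpha'\otimes\phi')(m^+\cdot t)
&=\pr{\alpha'(m\cdot(\fst\cdot t)),\;\phi'(m\cdot(\fst\cdot t))}\\
&=\pr{h_{\st\,t}(\alpha(\fst\cdot t)),\;\phi(\fst\cdot t)}
\;=\;(h_{\st\,t}\times\idm)((\alpha\otimes\phi)\,t).
\end{align*}
So $m^+$ is a morphism $\alpha\otimes\phi\ra\alpha'\otimes\phi'$. As
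$h\times\idm\in\HH$, the elements $P(\alpha\otimes\phi,v)$ and
$P(\alpha'\otimes\phi',s\,v)$ have the same second component. This means
$\phi(\rt_P(\alpha,v))=\phi'z'=1$. \qed
\end{proof}

\subsection{The Children of a Candidate}\label{sub-children}

\begin{prop}\label{prop-dec}
Let $P$ be a candidate of type $\Gamma\Ra b$. There are a variable $x:\tau$ of
$\Gamma$, where $\tau$ has result sort $b$, and candidates $P_i$ of types
$\Gamma+\Delta_i\Ra b_i$ for $i\in I$, such that, for all $\alpha$ and $v$,
\begin{equation}\label{eq-dec}
P(\alpha,v)=\alpha\big(\tau,\;v\,x,\;\lambda(i,w).\;P_i(\alpha,v+w)\big).
\end{equation}
\end{prop}

\begin{proof}
For any algebras $\alpha$ and $\alpha'$, the algebra
$\lambda t.\,\pr{\alpha(\fst\cdot t),\,\alpha'(\snd\cdot t)}$ has the morphism
$\fst$ to $\alpha$ and the morphism $\snd$ to $\alpha'$. These do not change
heads. By Prop.~\ref{prop-nat}, the head of $\rt_P(\alpha,v)$ is therefore
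independent of $\alpha$. We call it the head \emph{at} $v$. Moreover, every
$(s,\idm)$ is a morphism from the constant algebra $\overline0$ to itself. So if
the head at $v$ is $(\tau,n)$, then the head at $s\,v$ is $(\tau,s_\tau n)$.

Choose an injective naming $v_0$ of $\Gamma$ that leaves $|\Omega|$ names unused,
and let $(\tau,n)$ be the head at $v_0$. We claim that $n=v_0\,x$ for some
variable $x:\tau$. Otherwise, let $s_\tau$ exchange $n$ with a different, unused
name, and let the other components of $s$ be identities. Then $s\,v_0=v_0$ but
$s_\tau n\neq n$, a contradiction.

Every naming $v$ of $\Gamma$ equals $s\,v_0$ for some renaming $s$, since the
unused names can be mapped onto $\Omega$. So for all $\alpha$ and $v$, the root
has the form $(\tau,\,v\,x,\,g_{\alpha,v})$. Define
$P_i(\alpha,v+w)=g_{\alpha,v}(i,w)$. For a morphism $(s,h):\alpha\ra\alpha'$ with
$h\in\HH$, Prop.~\ref{prop-nat} says that
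$g_{\alpha',s\,v}(i,s\,w)=h_{b_i}(g_{\alpha,v}(i,w))$. So each $P_i$ is a
candidate. Equation (\ref{eq-dec}) and the claim on the sort of $\tau$ follow
from Prop.~\ref{prop-root}. \qed
\end{proof}

\subsection{Well-Foundedness}\label{sub-wf}

It remains to show that repeated decomposition stops. For finite branching, one
could evaluate candidates in an algebra that computes sizes. For infinite
branching, the ranks of terms may be too numerous to fit into $D$. However, a
single infinite branch uses only countably many indexes, so countable ordinals
are enough to exclude it.

\begin{prop}\label{prop-term}
Every candidate is $P_M$ for exactly one term $M$ of its type.
\end{prop}

\begin{proof}
\emph{Existence.} Iterating Prop.~\ref{prop-dec} from a candidate $P$ gives a
tree of candidates $P_q$. Its vertices $q$ are finite sequences of indexes, and
each carries a head variable.

Suppose the tree has an infinite branch $i_0,i_1,\dots$. Let
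$C=\{i_0,i_1,\dots\}$, well-ordered by first occurrence. Let $S$ be the countable
subtree of vertices whose entries all lie in $C$. Call $q\in S$ \emph{bad} if an
infinite branch of $S$ passes through it. The root is bad, and every bad vertex
has a bad child. Each vertex of $S$ that is not bad has a countable rank in $S$,
namely the supremum of the successors of its children's ranks. Let $\beta$ be a
countable ordinal above all these ranks.

Fix a surjection $\ord$ from $D$ onto the ordinal $\beta+\omega$. Fix a name, and
write $*$ for every naming that is constantly that name. For a node $(\tau,n,g)$
and $i\in I\cap C$, let $o_i=\ord\,(g(i,*))$. Choose an algebra $\alpha$ such
that
\[
\ord\,(\alpha(\tau,n,g))=
\begin{cases}
o_i+1 & \text{if $i$ is the first element of $I\cap C$ with $o_i\ge\beta$,}\\
\sup_{i\in I\cap C}\,(o_i+1) & \text{if all $o_i$ are below $\beta$.}
\end{cases}
\]
Both values lie below $\beta+\omega$. Give $q\in S$ the \emph{weight}
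$\ord\,(P_q(\alpha,*))$. By (\ref{eq-dec}), the weight of $q$ is computed by the
above rule from the weights of its children in $S$. By induction on rank, a
vertex that is not bad has its rank as its weight, and this is below $\beta$.

Let $q$ be a bad vertex of least weight. If some child of $q$ in $S$ has weight
at least $\beta$, then the first such child is bad and has smaller weight than
$q$. Otherwise, all children of $q$ in $S$ have smaller weight than $q$, and one
of them is bad. Both cases contradict minimality.

So the whole tree is well-founded, and its head variables form a term $M$.
Comparing (\ref{eq-dec}) with (\ref{eq-term}), induction gives $P=P_M$.

\smallskip\noindent\emph{Uniqueness.} Let $z(\alpha,v)$ be the node on the right
of (\ref{eq-term}). The $P_{M_i}$ are candidates, so
$\fst\cdot z(\alpha\otimes\phi,v)=z(\alpha,v)$. Hence
$\snd\,(P_M(\alpha\otimes\phi,v))=\phi(z(\alpha,v))$, which means that
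$z(\alpha,v)$ is the root of $P_M$. So $P_M$ determines the variable $x$ (take
$v$ injective) and all the $P_{M_i}$. By induction, it determines $M$. \qed
\end{proof}

\section{The Characterization and Its Limits}\label{sec-end}

\subsection{End Product}

Recall from Assumption~\ref{ass-D} that $D$ is infinite and there are at most
$|D|$ sorts.

\begin{thm}\label{th-main}
For a small type $\sigma$ and $F\in D_\sigma$, the following are equivalent:
\\(1) $F=\sem\,M$ for some term $M$ of type $\sigma$.
\\(2) $F$ is invariant under all sorted relations.
\\(3) $F$ is invariant under the ternary relation $T$.
\\(4) $F$ is invariant under $\fst$ and $\theta$.
\\When they hold, the term $M$ is unique.
\end{thm}

\begin{proof}
Prop.~\ref{prop-rel}(1) shows that (1) implies (2). Clearly (2) implies (3), and
(3) implies (4) by Prop.~\ref{prop-tern}. Assume (4). By Props.~\ref{prop-gen}
and \ref{prop-cand}, $P_F$ is a candidate. By Prop.~\ref{prop-term}, there is a
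term $M$ with $F(\val^\alpha v)=\sem\,M\,(\val^\alpha v)$ for all $\alpha$ and
$v$. For the algebra $\alpha^*$ of Prop.~\ref{prop-val}(2), $\val^{\alpha^*}v$
ranges over all arguments of $F$. So $F=\sem\,M$. Finally, $\sem\,M=\sem\,M'$
implies $P_M=P_{M'}$, hence $M=M'$. \qed
\end{proof}

For simple types, no hypothesis about measurable cardinals is left.

\begin{cor}\label{cor-simple}
Every infinite set $D$ has a surjection $\fst$ and a permutation $\theta$ with
the following property. At every simple type over one base type, an element of
the full hierarchy over $D$ is $\lambda$-definable iff it is invariant under
$\fst$ and $\theta$, iff it is invariant under
$\{(d,\,\fst\,d,\,\theta(\fst\,d))\mid d\in D\}$. For $D=\mathbb{N}$, both maps
can be chosen computable.
\end{cor}

\begin{proof}
Only computability remains. Take a computable pairing and let $E$ be the
successor relation. Then the basic maps are computable. For a computable wide map
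$h$, the map $\gamma\,d=\pr{h\,d,\;|\{e<d\mid h\,e=h\,d\}|}$ is a computable
permutation with $h=\fst\circ\gamma$. With these choices, $\theta$ is computable.
\qed
\end{proof}

\subsection{One Binary Relation Is Not Enough}

\begin{thm}\label{th-binary}
Let $D$ be infinite and let $o$ be the only sort. For every unary or binary
relation $R$ on $D$, some element of a simple type is invariant under $R$ and is
not $\lambda$-definable.
\end{thm}

\begin{proof}
No element of type $o$ is definable, and the identity is the only definable
element of type $(o)\Ra o$. A nonempty unary relation has invariants of type $o$.
Under the empty one, all elements of type $(o)\Ra o$ are invariant. So let $R$ be
binary, and suppose that all its invariants at simple types are definable. In
particular, $R$ has no loop $(d,d)$.

\smallskip\noindent\emph{Step 1: we may assume that $R_\tau$ has full range for
all simple $\tau$.}
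Suppose that, for a finite context $\Gamma$ of simple types, some $a\in D_\Gamma$
lies neither in the domain nor in the range of $R_\Gamma$. For $f:D\ra D$, define
$F_f$ of type $\Gamma+(o)\Ra o$ by $F_f(a,d)=f\,d$, and $F_f(a',d)=d$ for
$a'\neq a$. Related arguments never involve $a$, so every $F_f$ is invariant.
There are uncountably many $F_f$ and only countably many terms, so no such $a$
exists.

An element outside the domain of some $R_\tau$, together with an element outside
the range of some $R_{\tau'}$, would form such an $a$. So either all $R_\tau$
have full domain, or all have full range. The converse of $R$ has the same
invariants as $R$, so we may assume the latter.

\smallskip\noindent\emph{Step 2: $R$ is a partial function.}
Suppose $d\mathrel{R}e$ and $d\mathrel{R}e'$ with $e\neq e'$. Then the constant
function $\lambda\_.\,d$ is related to every function $D\ra\{e,e'\}$. Choose
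$G':(D\ra D)\ra D$ that maps these $2^\kappa$ functions onto $D$. By Step 1, some
$G$ is related to $G'$. Then $G(\lambda\_.\,d)$ is related to every element of
$D$, including itself. This is a loop.

\smallskip\noindent\emph{Step 3: $R$ has a nontrivial endomorphism.}
We now know that $R$ is the graph of a partial surjection $h$. Let $k:D\ra D$
satisfy $h\circ k=\idm$. If $h$ is injective, then $d\mathrel{R}e$ means
$d=k\,e$. So $k$ preserves $R$, and $k\neq\idm$ because there are no loops.

Otherwise, take $e\neq e'$ with $h\,e=h\,e'$. They cannot both be periodic points
of $h$, so we may assume that $e$ is not. Then each $d$ has at most one $n\ge0$
with $h^n d=e$. Put $f\,d=k^n e'$ if this $n$ exists, and $f\,d=d$ otherwise. Let
$d$ be in the domain of $h$. We check that $h(f\,d)=f(h\,d)$.
\begin{itemize}
\item If $h^n d=e$ with $n\ge1$, both sides are $k^{n-1}e'$.
\item If $d=e$, the left side is $h\,e'=h\,e$. So is the right side, since $h\,e$
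never returns to $e$.
\item If $d$ never reaches $e$, neither does $h\,d$, and both sides are $h\,d$.
\end{itemize}
So $f$ preserves $R$, and $f\,e\neq e$. In either case we have an invariant of
type $(o)\Ra o$ other than the identity, a contradiction. \qed
\end{proof}

\subsection{The Cardinal Bound Is Exact}

\begin{thm}\label{th-meas}
Let $X$ be a set that is not small, and $b$ a sort. The type
$(b)_{x\in X}\Ra b$ has an element that is invariant under all sorted relations
and is not definable.
\end{thm}

\begin{proof}
The set $X$ has a subset of measurable cardinality above $\kappa$. So it carries
a nonprincipal $\kappa^+$-complete ultrafilter $U$. For $\rho:X\ra D$, let
$L\,\rho$ be the unique $d$ with $\rho^{-1}(d)\in U$. Given $\rho_1,\dots,\rho_n$,
there is an $x$ with $L\,\rho_j=\rho_j\,x$ for all $j$. So $L$ preserves every
relation. The definable elements of this type are the projections
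$\rho\mapsto\rho\,x$. The element $L$ is none of them, since it sends the
characteristic function of each $\{x\}$ to $0$. \qed
\end{proof}

Some bound on the number of sorts is also necessary. Suppose there are more than
$2^\kappa$ sorts, and take any finite set of sorted relations. Then two sorts
$b\neq b'$ receive the same relations, and the identity is an undefinable
invariant of type $(b)\Ra b'$.

\subsection{Terms over a Binding Signature}

We return to the named terms of \cite[\S5]{GP}. A \emph{binding signature}
$\Sigma$ has term sorts, varsorts $\xs$ embedded in the term sorts by $\asSort$,
and operation symbols $\delta$. Each $\delta$ has a result sort, a family of free
inputs with given term sorts, and a family of bound inputs. A bound input has an
\emph{abstraction sort} $(\xs,s)$: it binds an $\xs$-variable in a term of sort
$s$. As in \cite{GP}, the set $\var$ of variables has infinite regular
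cardinality, greater than the number of inputs of any $\delta$. The
\emph{$\Sigma$-terms} are the well-sorted, well-founded raw terms modulo
alpha-equivalence.

Let $B$ consist of the term sorts and the abstraction sorts. A \emph{model on
$D$} is a sorted semantic domain with carrier $D$ at every sort, together with a
valuation. It consists of:
\begin{itemize}
\item for each $\delta$, a function $\op_\delta$ from $D$-valued families,
indexed by the inputs of $\delta$, to $D$;
\item for each abstraction sort, a function $\abs_{\xs,s}:(D\ra D)\ra D$;
\item for each varsort $\xs$ and $x\in\var$, an element $\rho\,\xs\,x\in D$.
\end{itemize}
Following \cite[\S4.2]{GP}, variables are interpreted by $\rho$, and $\delta$ by
$\op_\delta$. An abstraction is interpreted by applying $\abs_{\xs,s}$ to the
value of its body, viewed as a function of the bound variable.

The models are exactly the elements of $D_{\Gamma_\Sigma}$, for the following
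context $\Gamma_\Sigma$. It has a variable $\op_\delta$ whose type leads from the
input sorts of $\delta$ to its result sort, a variable $\abs_{\xs,s}$ of type
$((\asSort\,\xs)\Ra s)\Ra(\xs,s)$, and a variable $(\xs,x)$ of type
$\asSort\,\xs$. Two models are related by a sorted map $h$ iff $h$ is a
\emph{homomorphism} between them. This means that $h$ commutes with each
$\op_\delta$ and with $\rho$, and that $h(\abs\,f)=\abs'f'$ whenever
$h\circ f=f'\circ h$, all at the appropriate sorts.

\begin{prop}\label{prop-named}
The $\Sigma$-terms of sort $s$ are in bijection with the terms of type
$\Gamma_\Sigma\Ra s$, and the bijection preserves the interpretation.
\end{prop}

\begin{proof}
Translate raw terms structurally, replacing the occurrences bound by an
abstraction with the new variable supplied by the term formation rule. The
translation preserves free variables and the interpretation, and commutes with
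swapping. By regularity and induction, a term on either side has fewer than
$|\var|$ vertices, so infinitely many variables do not occur in it.

Consider two abstractions of the same sort, binding $x$ in $X$ and $x'$ in $X'$,
and let $y$ be fresh for all four. They have the same translation iff $X$ and
$X'$ do after swapping $y$ with $x$ and with $x'$, respectively. This is the
clause that defines alpha-equivalence \cite[\S3.2]{GP}. Swapping preserves the
ordinal height of raw terms. So, by induction on height, two raw terms have the
same translation iff they are alpha-equivalent.

For surjectivity, take distinct variables $y_0,y_1,\dots$ not occurring in the
given term. Use $y_n$ for every binder that lies under exactly $n$ others. \qed
\end{proof}

Call a function $F$ from models on $D$ to $D$ \emph{uniform at sort $s$} if
$h_s(F\,A)=F\,A'$ whenever $h\in\{\fst,\theta\}$ is a homomorphism from the model
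$A$ to the model $A'$. We obtain the converse of the semantic interpretation
theorem.

\begin{thm}\label{th-sig}
Let $D$ be infinite. Let $\Sigma$ have at most $|D|$ term sorts, at least one
varsort, and a small set of operation symbols. The following are equivalent:
\\(1) For every term sort $s$, interpretation is a bijection from the
$\Sigma$-terms of sort $s$ onto the functions uniform at $s$.
\\(2) There is no measurable cardinal $\mu$ with $|D|<\mu\le|\var|$.
\end{thm}

\begin{proof}
Since $\asSort$ is injective, $|B|\le|D|$. If (2) holds, then
$\Gamma_\Sigma\Ra s$ is small, and (1) follows from Theorem~\ref{th-main} and
Prop.~\ref{prop-named}.

If (2) fails, take a varsort $\xs$, and the function $L$ from the proof of
Theorem~\ref{th-meas} for $X=\var$. The function sending a model to
$L\,(\rho\,\xs)$ is uniform at $\asSort\,\xs$. It is not the interpretation of a
variable. Nor is it the interpretation of a term with some $\delta$ at the root,
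because that value can be changed by varying only $\op_\delta$. \qed
\end{proof}

\section{Discussion, Related Work and Future Work}\label{sec-rel}

We know of no published characterization of $\lambda$-definability in a full type
hierarchy, at all simple types, by a fixed finite set of ordinary logical
relations.

\smallskip
{\bf Characterizations of Definability}
Permutation invariance in type hierarchies goes back to L\"auchli \cite{Lauchli}.
The closest earlier results are Plotkin's two theorems for infinite ground sets
\cite{Plotkin}: ordinary relations suffice up to rank two, and Kripke relations
suffice at all types. Statman obtains characterizations by changing the model,
either constructing special models \cite{Statman82} or adjoining indeterminates
\cite{Statman85}. Jung and Tiuryn \cite{JungTiuryn} treat all Henkin models, using
Kripke relations of varying arity. A single relation suffices in their setting
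too, but it has a component for every context and is built from the definable
elements themselves. With one sort, our $T$ is one subset of $D^3$, and its
definition does not mention syntax.

The infinity of $D$ cannot simply be dropped. Over a sufficiently large finite
set, definability is undecidable \cite{Loader}, whereas invariance under finitely
many relations is decidable.

\smallskip
{\bf Rigid Relations}
At the type $o\ra o$, a relation that characterizes definability is a rigid
relation in the sense of \cite{VPH}. Rosenberg \cite{Rosenberg} strengthened that
result: every set with at least three elements carries a binary relation
preserved only by the projections. This covers all first-order types.
Corollary~\ref{cor-simple} is the counterpart for all simple types over infinite
sets, and Theorem~\ref{th-binary} shows that the arity must then rise to three.

\smallskip
{\bf Higher-Order Abstract Syntax}
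Atkey \cite{Atkey} rules out exotic terms from the polymorphic HOAS encoding by
Kripke parametricity. Van Muylder, Nuyts and Devriese \cite{VND} emulate his
argument by combining nullary and binary parametricity. These works concern
families indexed by all types. Theorem~\ref{th-sig} concerns one carrier and two
maps, and includes the infinitely branching terms of \cite{GP}. In that paper,
regularity of $|\var|$ guarantees enough fresh variables. Here a second cardinal
condition, the absence of a measurable cardinal between the domain and the
variables, guarantees that there are no exotic operations.

\smallskip
{\bf Origins of the Techniques}
Reading a binder as a family of children indexed by names is the idea of weak and
parametric HOAS \cite{DFH,Chlipala}. The map $\val$ is a form of the reflection
map from normalization by evaluation \cite{BS}. Step 3 of Prop.~\ref{prop-root}
adapts the classical description of natural operations on sets by ultrafilters,
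due to Kennison and Gildenhuys \cite{KG} and explained by Leinster
\cite{Leinster}. The connection of such operations with measurable cardinals goes
back to Isbell \cite{Isbell}. The conjugation by $\assoc$ in Prop.~\ref{prop-gen}
is the device that makes Thompson's group $F$ finitely generated \cite{CFP}.
Generating countably many maps from two recalls a theorem of Sierpi\'nski
\cite{Sierpinski}. That theorem does not apply directly, because logical
relations do not compose in general.

\smallskip
{\bf Future Work}
Our proofs have not been mechanized. They use full function spaces and the axiom
of choice. For $D=\mathbb{N}$, however, the two maps are computable, so the
statement of Corollary~\ref{cor-simple} also makes sense for the continuous
functionals and for the hereditarily effective operations. We leave open whether
it holds there. We also leave open whether, at types that are not small,
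invariance under the two maps still implies invariance under all sorted
relations.

\end{document}
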